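# How coarsely can continuous bids be sampled? Tight bounds for multi-cloud data flows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the $N$ stages of a data flow are priced by continuous cost-delay curves and the user's budget function is not convex, the curves are sampled before they are optimized. With $k$ evenly spaced samples from a cost range $C$, the known bound on the loss of user satisfaction is $NC/k$. We determine how far this bound can be improved by any sampler that sees one piecewise linear curve at a time and keeps its convex hull vertices plus $k$ further points. We give (i) a lower bound of order $\frac Ck\min\{N,\ \log k\cdot\log(2+N/\log k)\}$ for $N\le 2^{\sqrt k}$, which also holds for randomized samplers and uses very large delay ranges; (ii) a deterministic sampler that matches it; and (iii) a proof that, for slopes at most $\lambda_{max}$ and delay ranges at most $D$, the optimal loss is $\Theta(\lambda_{max}D/k)$ for every $N$.

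**Categories and Subject Descriptors:** H.2.4 [Database Management]: Systems

## 1. INTRODUCTION

Elastic resources allow a cloud provider to quote a whole curve of prices, one for each completion time. Tsamoura, Gounaris and Tsichlas [15] study data flows whose $N$ stages, called *strides*, are priced in this way. A plan buys one point in each stride, and delays and costs add up. Its *satisfaction* is the amount that the user would pay for its total delay, less its total cost.

For non-convex user functions, their solution samples each curve at cost intervals of $\epsilon'$ and then applies the discrete algorithms of [10]. Sampling loses at most $N\epsilon'$, which is $NC/k$ for $k$ samples from a cost range $C$. A fixed accuracy therefore calls for a sample per stride that grows linearly with the length of the flow. We ask how much of this growth a better choice of points can avoid.

We allow any rule that examines one continuous piecewise linear curve at a time and keeps the vertices of its convex Pareto curve together with $k$ further points. For $k\ge2$ and $N\le2^{\sqrt k}$, we prove that the best worst-case loss is

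$$\Theta\!\left(\frac Ck\cdot\min\Big\{N,\ \log k\cdot\log\Big(2+\frac N{\log k}\Big)\Big\}\right).\tag{1}$$

The bound of [15] is thus optimal, up to a constant factor, while $N=O(\log k)$. Beyond that point the loss grows only logarithmically with $N$. For $N=k$, it falls from $C$ to $\Theta(C\log^2k/k)$, and no such rule does better.

The hard curves have very large delay ranges. If slopes are at most $\lambda_{max}$ and delay ranges at most $D$, we show that the optimal loss is $\Theta(\lambda_{max}D/k)$, so the errors of the strides need not accumulate at all.

Sec. 2 recalls the algorithms of [15], and Sec. 3 defines the problem. The lower bound is in Sec. 4, the matching sampler in Sec. 5, and the case of bounded slopes and delays in Sec. 6. Related work and conclusions follow in Sec. 7 and 8.

## 2. BACKGROUND

Papadimitriou and Yannakakis [10] consider strides with finitely many offers. For convex user functions, an optimal plan can be assembled from the vertices of the strides' convex Pareto curves. For general user functions the problem is NP-hard, and they give a pseudo-polynomial algorithm and an approximation scheme for the Pareto curve.

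Both cases are extended to continuous bids in [15]. The CBCU algorithm keeps only the convex Pareto vertices and is exact for convex user functions. The DP and CBNU algorithms handle the general case through evenly spaced samples. We study this sampling step alone, assuming that the resulting discrete problem is solved exactly. Our lower bounds hence apply whichever algorithm then chooses among the sampled points.

## 3. PROBLEM FORMULATION

Stride $i$ is described by $f_i(d)$, the lowest price of any provider for delay $d$. We assume that $f_i$ is continuous, non-increasing and piecewise linear on a closed interval starting at $0$, with values in $[0,C]$. A *plan* $x$ consists of one point $x_i$ on the graph of each $f_i$. Its satisfaction is $u(d(x))-c(x)$, where $u$ is non-increasing. Table 1 lists the notation, and $\log$ has base 2.

**Table 1: Notation**

| Symbol | Description |
|---|---|
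| $d(\cdot)$, $c(\cdot)$ | Delay and cost of a point, or their totals for a plan |
| $P_i$ | Non-dominated points of the graph of $f_i$ |
| $\mathcal V_i$ | Vertices of the lower convex hull of $P_i$ |
| $w(e)$ | *Width* of a segment $e$: its extent in cost |
| $W(e)$ | *Length* of $e$: its extent in delay |
| $h_e(p)$ | Height, in cost, of the point $p$ above the line through $e$ |

A *$k$-sampler* maps $f_i$ to $\mathcal V_i$ and at most $k$ further points of the graph. It knows the numerical parameters, such as $N$ and $C$. It does not see $u$, the index $i$, or the other curves. It may be randomized, with arbitrary correlation between strides.

The *loss* is the optimal satisfaction minus the best satisfaction of a plan made of sampled points. By scaling, we take $C=1$. Let $E(N,k)$ be the infimum, over $k$-samplers, of the worst-case expected loss.

Call a plan *efficient* if no plan dominates it. Its points lie on the curves $P_i$. To bound the loss by $\eta$ for every $u$, it suffices to find, for each efficient $x$, a sampled plan with delay at most $d(x)$ and cost at most $c(x)+\eta$.

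We use two standard facts. They are forms of the Shapley–Folkman argument [14, 1] and of dependent rounding [13]. A *chord* is a segment with both ends on a curve.

LEMMA 1. *For each stride $i$ in some set, let $q_i$ lie on a chord $e_i$.*

*(a) If all widths are at most $w$, each $q_i$ can be moved to an end of $e_i$ so that the total delay does not grow and the total cost grows by at most $w$.*

*(b) If all lengths are at most $W$, each $q_i$ can be moved to a random end of $e_i$, with expectation $q_i$, so that the total delay always changes by at most $W$.*

PROOF. While two points are interior to their chords, slide them with opposite changes of delay until one reaches an end. For (a), use a direction in which the cost does not grow, and move the last interior point to its faster end. For (b), choose each direction, and the end for the last point, with the probabilities that preserve expectations. □

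LEMMA 2. *Let $x$ be efficient. For each $i$ in a set $I$, let $e_i$ be a chord of $f_i$ of width at most $w$ whose delay interval contains $d(x_i)$. Then $\sum_{i\in I}h_{e_i}(x_i)\le w$.*

PROOF. Project each $x_i$, $i\in I$, vertically onto $e_i$ and apply Lemma 1(a). The resulting plan has delay at most $d(x)$ and cost at most $c(x)-\sum h_{e_i}(x_i)+w$. This cost cannot be below $c(x)$. □

## 4. GENERIC BIDS: THE LOWER BOUND

We build $G$ groups of strides whose prices vary on different scales. Within a group, the sampler does not know how many strides share the same curve, so it must protect $L$ different parts of that curve. Delays are nested so that the losses of the groups add up. These two effects give the two logarithms in Eq. (1).

THEOREM 1. *Let $G,L$ be positive integers with $G2^{L-1}\le N$ and $2^GL\le k$. Then $E(N,k)\ge GL/(160k)$. This holds even if $u$ is a step function with a single deadline.*

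PROOF. We define a random instance, show that the sampler often misses a designated plan, and bound the price of each miss.

*Teeth.* For $g=1,\dots,G$, let

$$w_g=2^{-g},\qquad R_g=\lceil4kw_g/L\rceil,\qquad K_g=LR_g,\qquad a_g=\frac{w_g}{16R_g}.$$

Since $kw_g/L\ge1$, we have $R_g\le5kw_g/L$. Hence $L/(80k)\le a_g\le w_g/16$.

Consider the words $(\tau,r_1,\dots,r_G)$ with $1\le\tau\le2^G$ and $0\le r_g\le K_g+1$. We call $\tau$ the *epoch*. Rank the words lexicographically from $1$ to $S$, and let $B=200NkS$. A *step* whose word has rank $t$ is a horizontal segment of length $B^t-1$, followed by a descending segment of length $1$. The width of the latter is its *drop*.

A *tooth* of type $g$ is a step of drop $w_g/2$, called the *gate*, followed by $K_g$ *ramp steps*. The ramp is divided into phases $p=0,\dots,L-1$ of $R_g$ steps each. A step in phase $p$ has drop $2^{-p}a_g$. Consequently,

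$$\text{the drops in phases }p,\dots,L-1\text{ sum to less than }2^{-p}w_g/8.\tag{2}$$

*The instance.* Choose $\tau\in\{1,\dots,2^G\}$ and $r_g\in\{1,\dots,K_g\}$ uniformly and independently. For each $g$, partition the epochs into blocks of $2^g$ consecutive values. The curve $F_g$ has one tooth of type $g$ for each epoch $\tau'$ in the block of $\tau$, in increasing order. In that tooth,

- ramp step $r$ has the word $(\tau',r_1,\dots,r_{g-1},r,0,\dots,0)$;
- the gate has the word $(\tau',r_1,\dots,r_{g-1},K_g+1,0,\dots,0)$.

The curve ends at cost $0$, and its total drop is below $1$.

Call the tooth of epoch $\tau$, its gate, and its ramp step $r_g$ *current*. If this ramp step is in phase $p$, group $g$ consists of $2^p$ strides with curve $F_g$. The remaining strides have the zero function.

In the plan $x$, each stride of a group stops at the end of its current ramp step, and the other strides have delay $0$. Let $u(d)=2N$ for $d\le d(x)$, and $u(d)=0$ otherwise.

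*Misses.* Consider the end of a step that is not the last of its tooth. The gate outranks the ramp steps of its tooth, so at most a fraction $S/B$ of the tooth's delay lies after this point. At least a fraction $2^{-L}/(80k)>S/B$ of the tooth's drop lies after it. The point is therefore strictly above the chord of the tooth. It follows that every hull vertex other than the initial point is the end of a tooth. A sample of $F_g$ thus has at most $2^g+k\le2k$ points besides the initial one.

A sample *hits* a step if it contains a point whose cost is at least the cost at the step's end and less than the cost at its beginning. Each point hits at most one step, and the initial point hits none.

The curve $F_g$ is determined by the block of $\tau$ and by $r_1,\dots,r_{g-1}$. Given these, the current ramp step is uniform among $2^gK_g\ge4k$ steps. Let $\varphi_g$ be the fraction of the strides in group $g$ whose sample misses it. Then $\mathbb E\varphi_g\ge1/2$.

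*The price of the misses.* We claim that every sampled plan $y$ has satisfaction at least $\sum_g a_g\varphi_g$ below that of $x$. If $d(y)>d(x)$, the difference is at least $N$. Assume therefore that $d(y)\le d(x)$.

A stride *retreats* if its point in $y$ precedes the descending segment of its current gate. Let $g^*$ be the smallest index of a group with a retreating stride, and let $t$ be the rank of that group's current gate. If no stride retreats, let $g^*=G+1$ and let $t$ be the rank of $(\tau,r_1,\dots,r_G)$.

All ramp steps completed in $x$ have rank at most $t$. So do all steps of earlier epochs, and the current gates of the groups $g\ge g^*$. Hence no stride is faster in $y$ than in $x$ by more than $SB^t$. Since $d(y)\le d(x)$, no stride is slower by more than $NSB^t<B^{t+1}-1$. Thus no stride advances from its point in $x$ through the horizontal part of a step of rank above $t$.

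For $g<g^*$, the step after the current ramp step, if there is one, has rank above $t$. No stride of this group is cheaper than in $x$, and each miss costs at least $2^{-p}a_g$. The group pays at least $a_g\varphi_g$ more.

For $g\ge g^*$, no stride obtains any drop from the next tooth. By Eq. (2), the savings in group $g$ total at most $w_g/8$. The retreating stride of group $g^*$ pays at least $w_{g^*}/2$ more. So, if $g^*\le G$, these groups together pay an excess of at least

$$\frac{w_{g^*}}2-\sum_{g\ge g^*}\frac{w_g}8\ \ge\ \frac{w_{g^*}}4\ \ge\ \sum_{g\ge g^*}a_g .$$

This proves the claim. The expected loss is at least $\frac12\sum_ga_g\ge GL/(160k)$, so some fixed instance has at least this expected loss. □

The slopes in this example are at most $1$ in absolute value. Its delays are integers with $k^{O(G)}\log(2N)$ bits.

## 5. GENERIC BIDS: A MATCHING SAMPLER

By Lemma 2, an efficient plan has few strides that lie far above a chord of a given width. Such points can be rounded coarsely. Our sampler, which we call Height-Weighted Sampling (HWS), gives each point a tolerance based on its relative heights at all scales. It has parameters $0<\delta\le1/2$ and $\nu_0>0$.

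Fix a stride, and view $P$ as the graph of delay against cost. This function is strictly decreasing, lower semicontinuous and piecewise linear, possibly with jumps. Over any closed cost interval, its lower convex hull is a polygonal chain whose vertices, including both ends, lie on $P$.

Start with the edges of the hull of $P$, the *top* edges. An edge of width above $\delta$ is a *lid*, and any other edge is a *leaf*. To *split* a lid $e$, choose a point $s_e\in P$ that minimizes $h_e$ over the closed middle third of the cost interval of $e$. Replace $e$ by the hulls of the two parts of $P$ between $s_e$ and the ends of $e$. Their edges are the *children* of $e$. Repeat until only leaves remain. A child has width at most $\frac23w(e)$, and $h_e\ge0$ on all descendants of $e$.

The *class* of a lid is the integer $j\ge0$ with $(3/2)^j\delta<w(e)\le(3/2)^{j+1}\delta$. Lids of one class have cost intervals with disjoint interiors. There are thus at most $3/\delta$ lids, in $O(\log(1/\delta))$ classes.

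For each lid $e$, define an affine function on the plane by

$$\nu_e(p)=\nu_0+\sum_{e'}\frac{h_{e'}(p)}{w(e')},$$

where $e'$ ranges over $e$ and its ancestors. Let $\psi(\nu)=\ln\frac{\nu}{1+\nu}$. This function is negative, increasing and concave, and $\psi'(3\nu)\ge\psi'(\nu)/9$. Let $T_e$ be the total variation of $\psi\circ\nu_e$ along the chain of children of $e$. The sampler is shown in Fig. 1.

```
Inputs:  a curve P; parameters δ, ν0
Outputs: a sample of P
1: Split lids until only leaves remain.
2: Keep V, the ends of all lids, and all split points.
3: Mark the final chain of leaves at each cost that is a multiple of δ.
4: for each lid e do
5:    Place at most 4 w(e) T_e / δ marks on its chain of children,
      cutting it into pieces on which ψ(ν_e) varies by at most δ/(4 w(e)).
6: For each mark, keep both ends of an edge that carries it.
```
**Figure 1: The steps of HWS.**

LEMMA 3. *We have $\sum_e w(e)T_e\le648\ln(1+1/\nu_0)$. Hence HWS keeps $O(\delta^{-1}\log(2+1/\nu_0))$ points besides $\mathcal V$.*

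PROOF. Fix a lid $e$. Let $\alpha(c)$ be the value of $\nu_e$ at the point of $e$ with cost $c$. Let $\alpha(c)+\gamma(c)$ be its value at the point of the children's chain with that cost. Then $\alpha$ is affine and positive. The function $\gamma$ is a positive multiple of $h_e$ on the chain. It is non-negative, vanishes at both ends, and is convex on each side of $c(s_e)$. Write $\alpha_s,\gamma_s$ for the values at $c(s_e)$, and put

$$\Delta_e=\psi(\alpha_s+\gamma_s)-\psi(\alpha_s).$$

Let $\rho_e$ be the variation of $\psi\circ\alpha$. On each side of the split point, $\alpha+\gamma$ is convex, and its minimum is at least the minimum of $\alpha$ there. The variation of $\psi(\alpha+\gamma)$ on that side therefore exceeds that of $\psi\circ\alpha$ by at most $\Delta_e$. Hence $T_e\le\rho_e+2\Delta_e$.

Top lids have $\rho_e=0$. On a child lid $e'$ of $e$ we have $\nu_{e'}=\nu_e$, so the values $\rho_{e'}$ of these children sum to at most $T_e$. It follows that $\sum w(e)\rho_e\le\frac23\sum w(e)T_e$, and therefore

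$$\sum_ew(e)T_e\le6\sum_ew(e)\Delta_e.\tag{3}$$

We bound the right side by a potential. Give the points of top edges the value $\nu_0$, and the points of the children of $e$ the value $\nu_e$. Let $\Psi$ be the integral of $\psi(\text{value})$, with respect to cost, along the current chain. Initially $\Psi\ge-\ln(1+1/\nu_0)$, and it is never positive. Splitting $e$ increases it by $\int(\psi(\alpha+\gamma)-\psi(\alpha))\,dc$, where the integrand is non-negative.

Suppose that $\gamma_s>0$. By convexity, $\gamma<\gamma_s$ away from the split point. By the choice of $s_e$, the chain then has no other vertex in the middle third. So $\gamma$ is linear on both parts of that third, and $\gamma\ge\gamma_s/2$ on a set of measure at least $w(e)/6$. Also, $\alpha\le3\alpha_s$ throughout, because $\alpha$ is affine and positive and $s_e$ is in the middle third. On that set the integrand is at least

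$$\psi(3\alpha_s+\gamma_s/2)-\psi(3\alpha_s)\ \ge\ \tfrac13\big(\psi(\alpha_s+\gamma_s/6)-\psi(\alpha_s)\big)\ \ge\ \Delta_e/18 .$$

Each split thus increases $\Psi$ by at least $w(e)\Delta_e/108$, which is also true when $\gamma_s=0$. Together with Eq. (3), this proves the lemma. □

For $p\in P$, fix a leaf whose cost interval contains $c(p)$. Put $\nu(p)=\nu_e(p)$ if the leaf has a parent $e$, and $\nu(p)=\nu_0$ otherwise.

LEMMA 4. *For each $p\in P$ there is a point $q$, on a chord of width at most $\delta$ with sampled ends, such that $d(q)=d(p)$ and $c(q)\le c(p)+\delta\nu(p)$.*

PROOF. Let $p'$ be the vertical projection of $p$ onto its leaf, so that $c(p')\le c(p)$. If both ends of the leaf are sampled, take $q=p'$.

Otherwise the leaf has a parent $e$ and lies on one of the two hulls that replace $e$. Let $y,z$ be the consecutive sampled vertices of that hull that enclose the leaf. No edge of the arc between them has both ends sampled. The arc therefore consists of leaves and has no mark in its interior. Its width is at most $\delta$, and $\psi\circ\nu_e$ varies on it by at most $\eta=\delta/(4w(e))\le1/4$.

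Take $q$ on the chord $yz$, vertically above $p'$. Put $a=\nu_e(p')\le\nu(p)$ and $b=\nu_e(q)$. If $a\ge1$, the bound on the width suffices.

Let $a<1$. Since $\nu_e$ is affine, $b\le\max\{\nu_e(y),\nu_e(z)\}$, so $\psi(b)\le\psi(a)+\eta$. This gives $1+1/b\ge(1-\eta)(1+1/a)$. Hence $1/b\ge(1-2\eta)/a$, and $b-a\le4\eta a$. As $\nu_e$ grows with cost at rate at least $1/w(e)$,

$$c(q)-c(p')\le w(e)(b-a)\le\delta a.\qquad\square$$

THEOREM 2. *For all $N\ge1$ and $k\ge2$, a deterministic $k$-sampler has loss $O\big(k^{-1}\log k\cdot\log(2+N/\log k)\big)$ for every non-increasing $u$.*

PROOF. Let $x$ be efficient. The leaf of each $x_i$ has at most one ancestor in each class. By Lemma 2, each class contributes at most $3/2$ to $\sum_i\nu(x_i)$. Apply Lemma 4 to every $x_i$, and then Lemma 1(a). The loss is at most

$$\delta+\delta\sum_i\nu(x_i)=O\big(\delta(N\nu_0+\log(1/\delta))\big).$$

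Set $\nu_0=(\log k)/N$ and $\delta=A\log(2+N/\log k)/k$. For a large enough constant $A$, Lemma 3 gives at most $k$ further points. If this $\delta$ exceeds $1/2$, keep only $\mathcal V_i$. Projecting onto the top edges and applying Lemma 1(a) then loses at most $1\le2\delta$. □

COROLLARY 1. *For $k\ge2$ and $N\le2^{\sqrt k}$, the optimal loss is given by Eq. (1).*

PROOF. The upper bound is the better of Theorem 2 and evenly spaced sampling. For the lower bound with $k\ge16$, use Theorem 1 with $G=\min\{N,\lfloor\frac12\log k\rfloor\}$ and $L=1+\lfloor\log(N/G)\rfloor$. Both $2^G$ and $L$ are at most $\sqrt k$. For $k<16$, use $G=L=1$. □

## 6. BOUNDED SLOPES AND DELAYS

Now let every $f_i$ have slopes in $[-\lambda_{max},0]$ and a delay range of at most $D$. We scale so that $\lambda_{max}=D=1$. Widths are then at most lengths. We extend each curve by constants outside its domain, and write $h_e(d)$ for $h_e((d,f(d)))$, a 1-Lipschitz function.

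We repeat the decomposition along the delay axis, using hulls of the graph of $f$. A lid is now an edge of length above $\delta$. For a lid $e$ with midpoint delay $m$, let $t_e(d)=\max\{0,W(e)/4-|d-m|\}$. Let $\theta_e$ be the largest number such that $h_e\ge\theta_et_e$ on the interval of $e$. By continuity, equality holds somewhere in the closed middle half, and we split there.

Children have length at most $\frac34W(e)$. Relative to $e$, the slopes of the left hull lie in $[0,\theta_e]$, and those of the right hull in $[-\theta_e,0]$. Moreover,

$$\theta_e\le2,\qquad\theta_eW(e)\le16\int_e\frac{h_e(y)}{W(e)}\,dy.\tag{4}$$

Put $W_j=(4/3)^j\delta$. A lid has class $j\ge1$ if $W_{j-1}<W(e)\le W_j$. Lids of one class have disjoint interiors, so there are at most $4/\delta$ lids.

We need Dorronsoro's theorem [5], in the form of [9, Theorem 1.1]. For a 1-Lipschitz function on $\mathbb R$ and an interval $I$, let $\beta(I)$ be its least uniform distance on $I$ from an affine function, divided by $|I|$. Then $\sum\beta(17I)^2|I|=O(1)$. The sum is over the dyadic intervals $I\subseteq[0,1]$, and $17I$ is the concentric interval 17 times as long.

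For $y\in[0,1]$ and $\ell\ge1$ with $W_\ell\le4/3$, let $b_\ell(y)=1$ if $y<2W_\ell$. Otherwise, let $b_\ell(y)$ be the least uniform distance of $f$ from an affine function on $[y-2W_\ell,y+2W_\ell]$, divided by $W_\ell$. This window lies in $17I$ for a dyadic $I\ni y$ with $W_\ell/4<|I|\le W_\ell/2$. Each dyadic length serves at most three values of $\ell$, and $\sum W_\ell=O(1)$. Hence

$$\int_0^1\sum_\ell b_\ell(y)^2\,dy=O(1).\tag{5}$$

A lid $e$ of class $j$ is

- *high* if it has an ancestor $e'$, its *witness*, with $h_{e'}\ge W(e')/j^2$ throughout the interval of $e$;
- *rough* if $\sum_\ell b_\ell(y)^2\ge j^2$ throughout that interval;
- *coarse* if it is high and not rough, and *fine* otherwise.

Let $\sigma_e=\sqrt{\delta/W(e)}$ for coarse lids and $\sigma_e=\delta/W(e)$ for fine ones. The sampler keeps the vertices of the top hull, the ends of all lids, and all split points. It marks the chain of leaves at each delay that is a multiple of $\delta$, and keeps both ends of an edge carrying each mark. On the two hulls that replace $e$, it also keeps each vertex at which $\lfloor\text{slope}/\sigma_e\rfloor$ changes.

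LEMMA 5. *This sampler keeps $O(1/\delta)$ points besides $\mathcal V$.*

PROOF. It suffices to bound $\sum\theta_e/\sigma_e$. Coarse lids of class $j$ contribute $O((3/4)^{j/2}/\delta)$, which sums to $O(1/\delta)$. For fine lids we need $\sum\theta_eW(e)=O(1)$. By Eq. (5), rough lids of class $j$ have total length $O(1/j^2)$, which settles their part of the sum.

For the lids that are not high, we use Eq. (4). Fix $y$ that is not an end of a lid. Let $e_1,e_2,\dots$ be those of them whose intervals contain $y$, in order of increasing length. For $n\ge2$, put $a=\lfloor n/2\rfloor$. The lid $e_a$ has class at least $a$ and is not high, so $h_{e_n}<W(e_n)/a^2$ somewhere in its interval. Therefore

$$h_{e_n}(y)/W(e_n)\le a^{-2}+(3/4)^{n-a}.$$

The term for $n=1$ is at most $1$. The sum over $n$ is thus bounded by an absolute constant, and we integrate over $y$. □

LEMMA 6. *In an efficient plan $x$, only $O(j^8)$ strides have $d(x_i)$ in the interval of a coarse lid of class $j$.*

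PROOF. Choose a witness for each such stride. By Lemma 2, at most $\frac43j^2$ of the witnesses belong to any one class. Fix one of the strides, with curve $f$, delay $d$ and coarse lid $e$. It suffices to show that the witnesses of the others belong to $O(j^6)$ classes.

Let another stride $i$ have a witness of class $\ell>j$, with delay interval $[d(x_i)-a,\ d(x_i)+a']$. We claim that $b_\ell(y)\ge3/(8j^2)$, for the curve $f$, at every $y$ in the interval of $e$. We may assume that $y\ge2W_\ell$, so that $d\ge W_\ell$.

We can move stride $i$ to the left end of its witness and pay $f(d+a)$ in the fixed stride. We can also move it to the right end and pay $f(d-a')$. Neither change increases the total delay, so neither lowers the total cost. Averaging the two inequalities with weights $a'$ and $a$ gives

$$\frac{a'f(d+a)+af(d-a')}{a+a'}-f(d)\ \ge\ \frac{a+a'}{j^2}\ \ge\ \frac{3W_\ell}{4j^2}.$$

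The left side vanishes for affine functions, and its three arguments lie within $2W_\ell$ of $y$. This proves the claim. Since $e$ is not rough, there are fewer than $\frac{64}9j^6$ such classes $\ell$. □

THEOREM 3. *For slopes in $[-\lambda_{max},0]$ and delay ranges at most $D$, the optimal loss of a $k$-sampler is $\Theta(\lambda_{max}D/k)$ for all $N,k\ge1$. The upper bound is attained deterministically, without knowledge of $N$.*

PROOF. By Lemma 5, we may take $\delta=O(1/k)$. For $k$ below a constant, $\mathcal V_i$ alone suffices, as in Theorem 2.

Let $x$ be efficient. As in Lemma 4, each $x_i$ projects vertically to a point $q_i$ on a chord of length at most $\delta$ with sampled ends. If both ends of its leaf are sampled, then $c(q_i)\le c(x_i)$. Otherwise, let $e_i$ be the parent of the leaf, and call the stride coarse or fine according to $e_i$. The chord then spans a convex arc whose slopes differ by at most $\sigma_{e_i}$. Hence

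$$c(q_i)-c(x_i)\le\sigma_{e_i}m_i,$$

where $m_i\le\delta$ is the distance in delay from $q_i$ to the nearer end of the chord. By Lemma 6, the coarse strides contribute $\sum_jO(j^8(3/4)^{j/2}\delta)=O(\delta)$.

Order the fine strides by decreasing $W(e_i)$. Let $I$ be the shortest prefix with $\sum_Im_i/W(e_i)\ge1$, or all of them if there is no such prefix. Each term is below $1$, so the strides of $I$ contribute at most $2\delta$.

Suppose that other fine strides remain, and let $W^*=\min_IW(e_i)$. Their lids have length at most $W^*$, while $\sum_Im_i\ge W^*$. For each of these remaining strides, project $x_i$ onto its lid $e_i$ instead, which does not increase its cost. Round these projections to the ends of the lids by Lemma 1(b). The total delay changes by a random $Z$ with mean $0$ and $|Z|\le W^*$.

Cancel this change by sliding each $q_i$, $i\in I$, along its chord by a delay of $-Zm_i/\sum_{i'\in I}m_{i'}$. Every point stays on its chord and keeps its expectation, so in some outcome the total cost does not grow. A final use of Lemma 1(a) costs at most $\delta$. The loss is $O(\delta)$.

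For the lower bound, give one stride the curve $1-d$ and the others the zero function. Use the step function $u$ of Theorem 1 with a deadline uniform in $[0,1]$. The sample leaves at most $k+1$ gaps, so the expected loss is at least $1/(2k+2)$. □

**Counting the hull vertices.** In this setting, we can also charge $\mathcal V_i$ to the sample size.

COROLLARY 2. *Under the assumptions of Theorem 3, if only $k$ points per stride may be kept in total, the optimal loss is $\Theta\big(\lambda_{max}D\,(1/k+N/k^2)\big)$.*

PROOF. Instead of keeping the whole top hull, keep its ends and thin it like the other hulls, with $\sigma=\delta$. The sample has $O(1/\delta)$ points, and each stride whose leaf is a top edge adds at most $\delta^2$ to the loss. For $k$ below a constant, keep only the fastest point.

The term $1/k$ is necessary as before. For the other term, give all strides a piecewise linear interpolant of $(1-d)^2/2$ with error at most $\eta$. Use the deadline $Nt$, with $t$ uniform in $[0,1]$. Expanding the parabola at $t$ shows that a sampled plan with delays $s_i$ that meets the deadline loses at least $\frac12\sum(s_i-t)^2-N\eta$. A plan that misses the deadline loses at least $N$. The mean squared distance from $t$ to any $k$ points is at least $1/(12k^2)$. Letting $\eta\to0$ gives $N/(24k^2)$. □

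## 7. RELATED WORK

The closest result is the $N\epsilon'$ bound of [15]. We know of no earlier lower bound for arbitrary samplers in this setting, nor of a guarantee for non-convex curves that is nearly $C/k$ with logarithmic dependence on $N$. Multiplicative approximations of Pareto curves [10] compose without a factor $N$, but their error is proportional to the total cost, which can be of order $NC$. The approximation of a single convex curve is well understood [11, 4], and the $N/k^2$ term of Corollary 2 is its classical quadratic rate summed over the strides.

Shapley–Folkman bounds [14, 1] and their refinements [2, 8] compare a separable problem with its convex relaxation. Here they give a loss of at most $C$ from the hull vertices alone, and we apply them at every scale to obtain a loss that vanishes as $k$ grows. Our recursive hulls are a variant of concavity trees [12]. Summarizing each input without seeing the others is the viewpoint of composable coresets [7].

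Recent work on additive approximation of Pareto sums [6] and on multiple-choice knapsack [3] addresses the running time for explicitly listed points. Our bounds concern which points must be listed.

## 8. CONCLUSIONS

For samplers that see one curve at a time and keep its hull vertices, we have determined the optimal loss up to constant factors, both for generic bids with $N\le2^{\sqrt k}$ and for bounded slopes and delays. For generic bids, the factor $N$ of [15] is necessary exactly while $N=O(\log k)$.

The constants in our upper bounds are large, and we have not evaluated the samplers experimentally. It remains open how large the delay range must be for Eq. (1) to be attained, and how much a sampler gains by seeing all the strides at once.

## 9. REFERENCES

[1] J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research*, 1(3):225–245, 1976.

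[2] Y. Bi and A. Tang. Duality gap estimation via a refined Shapley–Folkman lemma. *SIAM Journal on Optimization*, 30(2):1094–1118, 2020.

[3] K. Bringmann, N. Fischer, and V. Nakos. Robustifying sparse matrix multiplication. arXiv:2607.01427, 2026.

[4] C. Daskalakis, I. Diakonikolas, and M. Yannakakis. How good is the Chord algorithm? arXiv:1309.7084, 2013.

[5] J. R. Dorronsoro. A characterization of potential spaces. *Proceedings of the AMS*, 95(1):21–31, 1985.

[6] G. Gokaj, M. Künnemann, S. Storandt, and C. Truschel. Approximating Pareto sum via bounded monotone min-plus convolution. arXiv:2603.25449, 2026.

[7] P. Indyk, S. Mahabadi, M. Mahdian, and V. S. Mirrokni. Composable core-sets for diversity and coverage maximization. In *PODS*, 2014.

[8] T. Kerdreux, I. Colin, and A. d'Aspremont. An approximate Shapley-Folkman theorem. arXiv:1712.08559, 2017.

[9] T. Orponen. An integralgeometric approach to Dorronsoro estimates. arXiv:1811.01702, 2018.

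[10] C. H. Papadimitriou and M. Yannakakis. Multiobjective query optimization. In *PODS*, pages 52–59, 2001.

[11] G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 48:337–361, 1992.

[12] J. Sklansky. Measuring concavity on a rectangular mosaic. *IEEE Transactions on Computers*, C-21(12), 1972.

[13] A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. In *FOCS*, 2001.

[14] R. M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 37(1):25–38, 1969.

[15] E. Tsamoura, A. Gounaris, and K. Tsichlas. Multi-objective optimization of data flows in a multi-cloud environment. In *DanaC*, 2013.
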